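# Sampling from Large-Data Posteriors with Spherical Design Sweeps: The Limits of Minibatch Splitting Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric minibatch splitting (SMS-UBU) raises the order of stochastic gradient kinetic Langevin dynamics from one to two by reading the minibatches forward and then backward. We determine how much more the reading order can give when the number $N$ of minibatches is large. Let $\tau$ be the simulated time per epoch, in units where the posterior has unit scale. Every spherical $r$-design yields a sweep whose Wasserstein bias, at the ends of sweeps, is $O(\tau^{2r+3})$ plus a term of order $N^{-1/2}$. SMS-UBU is the sweep of two antipodal points. The icosahedron gives $O(\tau^{13}+\tau^2N^{-1/2})$, still with one minibatch gradient per step. Conversely, no reshuffled sweep of $k$ epochs has order above $2\lfloor\sqrt{4k+1}\rfloor-1$, and this order is attained for $k=1,2,4,6,12$. Over all data-independent orders, frictions and admissible constant stepsizes, $\Theta(\sqrt\kappa\log^2(1/\epsilon))$ epochs are necessary, and for large $N$ sufficient, to bring position and velocity within $\epsilon$ of equilibrium at condition number $\kappa$.

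## 1 INTRODUCTION

Stochastic gradient samplers are intended for large datasets, but that is also where their gradient noise is most harmful. With $N$ minibatches, the error of a minibatch gradient is about $\sqrt N$ times the true force in the bulk of the posterior. The consequences for overdamped samplers have been studied in detail (Brosse et al., 2018; Majka et al., 2026). For the kinetic UBU integrator with independently drawn minibatches, the Wasserstein bias is of first order (Paulin and Whalley, 2026).

Part of this noise cancels if the minibatches are read in a suitable order. Paulin, Whalley, Chada and Leimkuhler (2025) proved that a forward sweep followed by its reversal, SMS-UBU, has second-order bias. Paulin, Jung and Benczúr (2026) removed their assumption that all minibatch potentials have the same minimizer, again obtaining second order. Franzese et al. (2022) had identified order two as a bottleneck of minibatching, and the recent noise-corrected method of Ye et al. (2026) also has order two.

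This article asks how far the reading order alone can take the method. We keep the integrator, the constant stepsize and the plain minibatch gradient. We work in the large-data scaling of Paulin et al. (2025, Theorem 5), where their bound reads $O(\tau^2\sqrt d)$.

Our contributions are: (i) a family of sweeps, containing random reshuffling and SMS-UBU, that reaches arbitrarily high order as $N\to\infty$, with non-asymptotic bounds for non-Gaussian targets, (ii) order barriers, which show that five of these sweeps are exactly optimal for their length, and that SMS-UBU has the optimal order, four, if every iterate must be accurate, and (iii) matching upper and lower bounds on the number of epochs over all data-independent orders.

Section 2 describes the sweeps, Section 3 states the results, and Section 4 concludes. All proofs are in the supplement.

## 2 Methodology

### 2.1 Kinetic Langevin dynamics in posterior units

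Let $f=\sum_{i=1}^Nf_i$ be a potential on $\mathbb R^d$ with minimizer $x^*$, where $f_i$ belongs to the $i$th minibatch of a fixed partition of the data. The posterior has width of order $N^{-1/2}$, so we set

$$U_i(x)=Nf_i(x^*+x/\sqrt N),\qquad U=\frac1N\sum_iU_i,\qquad \pi\propto e^{-U},\qquad\bar\pi=\pi\otimes\mathcal N(0,I).$$

The measure $\bar\pi$ is invariant for

$$dX=V\,dt,\qquad dV=-\nabla U(X)\,dt-\gamma V\,dt+\sqrt{2\gamma}\,dW.\tag{1}$$

Stepsize $h$ and friction $\gamma$ in these units correspond to $h/\sqrt N$ and $\gamma\sqrt N$ in the original ones. The algorithms do not need to know $x^*$. An *epoch* is $N$ steps, and lasts for time $\tau=Nh$.

### 2.2 Minibatch orders

Let $\mu=h\sum_{n\ge1}\delta_{(n-1/2)h}$. Given labels $\omega_n\in\{1,\dots,N\}$, put $\omega(t)=\omega_{\lceil t/h\rceil}$. Minibatch UBU solves

$$dx=v\,dt,\qquad dv=-\nabla U_{\omega(t)}(x)\,\mu(dt)-\gamma v\,dt+\sqrt{2\gamma}\,dW.\tag{2}$$

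Thus each step is an exact force-free half-step, a gradient kick, and another half-step. We write $z_n$ for $(x,v)$ at time $nh$, $\bar\pi_n$ for its law, and $\pi_n$ for the position marginal.

**Definition 1.** An *order* is a random sequence $(\omega_n)$, independent of $W$ and $z_0$, whose law does not depend on $f$. It may depend on all other parameters. A *reshuffled sweep of $k$ epochs* is an order made of i.i.d. words of length $kN$ whose law is invariant under permutations of the labels.

### 2.3 Spherical design sweeps

Put $g_i=\nabla f_i(x^*)$, so that $\sum_ig_i=0$. The largest part of the gradient error is $\sqrt Ng_{\omega_n}$. Its effect is a sum of the vectors $g_i$, each weighted by an impulse response summed over the times at which minibatch $i$ is read. The effect cancels if these sums agree for all $i$. We therefore want the reading times of every minibatch to form an accurate equal-weight quadrature rule, while all the times together fill the sweep uniformly.

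**Definition 2.** A multiset $\mathcal P=\{p_1,\dots,p_k\}\subset S^2$ is a *spherical $r$-design* if every polynomial of degree at most $r$ has the same mean over $\mathcal P$ as over $S^2$.

There is an absolute constant $C_0$ such that $r$-designs with $k$ points exist whenever $k\ge C_0r^2$ (Bondarenko et al., 2013).

> **Algorithm 1: Design sweep UBU**
>
> Input: $z_0$, $h$, $\gamma$ and a design $\mathcal P=\{p_1,\dots,p_k\}$. For each sweep:
> 1. Draw $\theta_1,\dots,\theta_N$ independently and uniformly from $S^2$.
> 2. Set $u_{ij}=(1+\langle\theta_i,p_j\rangle)/2$ and sort these $kN$ numbers.
> 3. Go through the sorted list. At $u_{ij}$, take one UBU step with minibatch $i$.

By Archimedes' theorem, a coordinate of a uniform point on $S^2$ is uniform. Hence each $u_{ij}$ is uniform on $[0,1]$, and for every $\theta_i$,

$$\frac1k\sum_{j=1}^kq(u_{ij})=\int_0^1q\qquad\text{for all polynomials }q\text{ of degree at most }r.\tag{3}$$

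A single point gives random reshuffling. Two antipodal points give a uniform permutation followed by its reversal, which is SMS-UBU.

*Remark 1.* Reversed sweeps were used in Hamiltonian Monte Carlo by Cobb and Jalaian (2021), and in optimization by Rajput et al. (2022) and Shaw and Whalley (2025b). The last two papers contain counterparts, for squared optimization error, of the exponents 3, 4 and 5 below. Shaw and Whalley (2025a) computed the bias of reshuffled overdamped dynamics on the Gaussian model that we use for lower bounds.

*Remark 2.* The quadrature ingredients are classical. They include random rules that are exact on polynomials (Haber, 1969), the link between designs and equal-weight rules on an interval (Korevaar and Meyers, 1993), and the need for order $r^2$ nodes (Bernstein, 1937). Theorem 2(b) adapts the polynomial method of Delsarte et al. (1977). The rate in Theorem 3 parallels results on power series with restricted coefficients (Borwein et al., 1999; Güntürk, 2005).

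## 3 Theory

### 3.1 Assumptions

**Assumption 1.** Each $f_i$ is $C^3$, satisfies $mI\preceq\nabla^2f_i\preceq MI$ with $m>0$, and has an $M_1$-Lipschitz Hessian. Moreover $N^{-1}\sum_i|g_i|^2\le\sigma^2$.

We denote this class by $\mathcal F_N$ and put $\kappa=M/m$. The constants describe a single minibatch and stay fixed as $N$ grows. A common minimizer corresponds to $\sigma=0$. We write $\mathcal W_2$ for the Euclidean Wasserstein distance. Unless stated otherwise, $c,C>0$ depend only on $m,M,M_1,\gamma$.

### 3.2 Error estimates

**Theorem 1.** Let $f\in\mathcal F_N$, $\gamma\ge\sqrt{8M}$ and $h<1/(2\gamma)$. Run Algorithm 1 with an $r$-design of $k$ points, and put

$$L=k\tau,\qquad\beta=\gamma+\sqrt M,\qquad\varepsilon_r=\frac{(\beta L/2)^{r+1}}{(r+1)!},\qquad\Lambda=\frac{(1+\sigma)(\sigma+\sqrt d)}{\sqrt N}+\frac dN.$$

(a) If $n$ is a multiple of $kN$, then

$$\mathcal W_2(\bar\pi_n,\bar\pi)\le Ce^{-cnh}\mathcal W_2(\bar\pi_0,\bar\pi)+C\sigma^2(L+L^2)\varepsilon_r^2+C_L\Lambda,$$

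where $C_L$ depends only on $m,M,M_1,\gamma,L$.

(b) If $\mathcal P=-\mathcal P$ and $L\le1/\gamma$, one can take $C_L=CL^2$. In this case, for every $n$,

$$\mathcal W_2(\pi_n,\pi)\le Ce^{-cnh}\mathcal W_2(\bar\pi_0,\bar\pi)+C\sigma^2L^4+CL^2\Lambda.$$

Already for SMS-UBU, with $d$ and $\sigma$ fixed, this replaces the bound $O(\tau^2)$ by $O(\tau^4+\tau^2N^{-1/2})$.

### 3.3 Lower bounds

From now on assume $\kappa\ge5$ and $\sigma>0$.

**Theorem 2.** Fix $\gamma>0$ and an initial law with finite second moment. The constants here may also depend on $\sigma$, and in (b) on $k$.

(a) There are $c,\tau_0>0$ such that for $N\ge8$, $\tau\le\tau_0$, every order and every $n$,

$$\sup_{f\in\mathcal F_N}\ \max_{n\le j\le n+N/4}\mathcal W_2(\pi_j,\pi)\ge c\,\tau^4.$$

(b) There are $c,\tau_0,N_0>0$ such that for $N\ge N_0$, $\tau\le\tau_0$, every reshuffled sweep of $k$ epochs, and every multiple $n$ of $kN$ with $nh\ge1$,

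$$\sup_{f\in\mathcal F_N}\mathcal W_2(\pi_n,\pi)\ge c\,\tau^{2\lfloor\sqrt{4k+1}\rfloor-1}.$$

Take $\gamma\ge\sqrt{8M}$ and consider the *large-data bias* $\limsup_N\sup_f\limsup_n\mathcal W_2(\pi_n,\pi)$ as $\tau\to0$. If $n$ runs over all iterates, SMS-UBU has bias $\Theta(\tau^4)$, and no order does better. If $n$ runs over the ends of sweeps, the two theorems match in the following cases.

| Design | $r$ | Epochs $k$ | Bias, optimal among reshuffled sweeps of $k$ epochs |
|---|---|---|---|
| Point (random reshuffling) | 0 | 1 | $\Theta(\tau^3)$ |
| Antipodal pair (SMS-UBU) | 1 | 2 | $\Theta(\tau^5)$ |
| Tetrahedron | 2 | 4 | $\Theta(\tau^7)$ |
| Octahedron | 3 | 6 | $\Theta(\tau^9)$ |
| Icosahedron | 5 | 12 | $\Theta(\tau^{13})$ |

For general $k$, the best exponent is $\Theta(\sqrt k)$.

Our last result imposes no structure on the order. Let $\mathcal E_N(\epsilon)$ be the infimum of $n/N$ over all frictions $\gamma>0$, stepsizes $h\le\min\{1/(2\gamma),1/(2\sqrt M)\}$, orders and integers $n$ such that

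$$\mathcal W_2(\bar\pi_n,\bar\pi)\le\epsilon\quad\text{for all }f\in\mathcal F_N\text{ and all deterministic }z_0\text{ with }|z_0|\le1.$$

**Theorem 3.** There are absolute constants $c_*,C_*>0$ such that, for $\epsilon\le\epsilon_0(d,m,M,M_1,\sigma)$,

$$c_*\sqrt\kappa\,\log^2(1/\epsilon)\ \le\ \mathcal E_N(\epsilon)\ \le\ C_*\sqrt\kappa\,\log^2(1/\epsilon).$$

The lower bound holds for every $N\ge8$. The upper bound holds for $N\ge N_0(\epsilon,d,m,M,M_1,\sigma)$. It is attained by $O(\sqrt\kappa)$ sweeps of Algorithm 1 with $r=\lceil\log(1/\epsilon)\rceil$.

*Remark 3.* The high orders refer to the limit $N\to\infty$. At fixed $N$, Theorem 1(b) is a second-order bound whose leading constant is $O(N^{-1/2})$. The lower bounds concern scheme (2). They do not cover control variates (Baker et al., 2019), orders computed from gradients (Lu et al., 2022), or variable stepsizes.

## 4 Conclusion

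The forward/backward sweep is the second member of a hierarchy indexed by spherical designs. For large datasets, longer members of this hierarchy make the number of epochs polylogarithmic in the accuracy, and no data-independent order improves on them by more than a constant factor.

Two questions remain. The lower bound of Theorem 3 uses the velocity, so an order tuned to the friction might do better for the position alone. We also do not know the exact optimal exponent for every sweep length $k$.

---

# Supplementary Materials

Throughout, $|\cdot|$ is the Euclidean or operator norm and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$.

## A Stability and convolution estimates

**Lemma 4.** Let $\bar H_t$ be symmetric matrices with spectrum in $[m,M]$, let $\nu$ be a vector-valued measure, and let

$$du=w\,dt,\qquad dw=-\gamma w\,dt-\bar H_tu\,\mu(dt)+\nu(dt).$$

If $\gamma\ge\sqrt{8M}$ and $h<1/(2\gamma)$, then

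$$|(u,w)(t)|\le Ce^{-ct}|(u,w)(0)|+C\int_0^te^{-c(t-s)}|\nu|(ds).$$

For any $\gamma>0$ and $h\le1$, the same holds with $-c$ replaced by $C$.

*Proof.* We use the contraction result of Chada et al. (2023), quoted as Proposition 7 by Paulin et al. (2025). Suppose $\gamma\ge\sqrt{8M}$, $h<1/(2\gamma)$, and the Hessian of a potential has spectrum in $[m,M]$. Then a UBU step contracts the Wasserstein distance of the norm $(|x|^2+2\langle x,v\rangle/\gamma+|v|^2/M)^{1/2}$ by the factor $1-mh/(8\gamma)$.

Apply this to a quadratic potential and two point masses. It shows that each full step of the homogeneous equation contracts this norm by the same factor. Partial steps have bounded norm, so variation of constants gives the first claim. For general $\gamma$, a full step has Euclidean norm at most $1+Ch$. ∎

For Gaussian $\nu$, the next inequality and the truncation in its proof are due to Paulin and Whalley (2026, Theorems 2.1 and 2.5).

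**Lemma 5.** Let $Z\sim\nu\propto e^{-\Psi}$, where $0\prec m'I\preceq\nabla^2\Psi\preceq M'I$. If $Y$ is centred and independent of $Z$, then

$$\mathcal W_2(\mathrm{law}(Z+Y),\nu)\le\min\{\|Y\|_2,\ C(m',M')\|Y\|_4^2\}.$$

*Proof.* The first bound is immediate. The density of $Z+y$ relative to $\nu$ is $e^{l-q}$, where $l=\langle\nabla\Psi,y\rangle$ and $0\le q\le M'|y|^2/2$. It integrates to one, so $\int e^l\,d\nu\le e^{M'|y|^2/2}$ for all $y$. Thus $l$ is sub-Gaussian with variance proxy $M'|y|^2$. Since $|e^{l-q}-1-l|\le(q+l^2)e^{|l|}$, we get

$$\|e^{l-q}-1-l\|_{L^2(\nu)}\le C|y|^2\qquad(|y|\le2).$$

Let $\tilde Y=Y1_{|Y|\le1}-\mathbb E[Y1_{|Y|\le1}]$. Averaging over $y=\tilde Y$ removes the linear term, so $\chi^2(\mathrm{law}(Z+\tilde Y)\,\|\,\nu)\le C\|Y\|_2^4$. Talagrand's inequality (Otto and Villani, 2000) gives $\mathcal W_2^2\le2\,\mathrm{KL}/m'\le2\chi^2/m'$. Finally, $\|Y-\tilde Y\|_2\le\|Y1_{|Y|>1}\|_2\le\|Y\|_4^2$. ∎

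## B Wasserstein bias bounds

In this section $\gamma>0$ is arbitrary and $h\le1/(2\gamma)$, unless stated otherwise. We call $\mathcal P=-\mathcal P$, $L\le1/\gamma$ the *symmetric case*. The notation $a\lesssim b$ means $a\le Cb$ in the symmetric case. In all other cases the constant may also depend on $L$, so powers of $L$ play no role there.

We use Burkholder's inequality for martingale differences in a Euclidean space, which has an absolute constant:

$$\Big\|\sum_j\xi_j\Big\|_4^2\le C\sum_j\|\xi_j\|_4^2.\tag{4}$$

### B.1 One sweep

For $1\le n\le kN$ let $y_n=(n-\frac12)/(kN)$. For a vector- or matrix-valued function $\phi$ on $[0,1]$, define

$$Q_i\phi=\frac1k\sum_{n:\,\omega_n=i}\phi(y_n),\qquad e(\phi)=\max_i\Big|Q_i\phi-\int_0^1\phi\Big|.$$

**Lemma 6.**

(i) Always $e(\phi)\le2\sup|\phi|$. If $\mathcal P=-\mathcal P$, then also $e(\phi)\le2\sup|\phi'-\phi'(0)|$.

(ii) There is a random variable $\Delta$ with $\|\Delta\|_4\le CN^{-1/2}$ such that

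$$e(\phi)\le\frac{2\sup|\phi^{(r+1)}|}{2^{r+1}(r+1)!}+\Delta\sup|\phi'|.$$

If $\mathcal P=-\mathcal P$, then $\phi'$ may be replaced by $\phi'-\phi'(0)$ in the last term.

(iii) Let $\phi_1,\dots,\phi_N$ be deterministic functions into a Euclidean space, with $\sum_i\phi_i=0$. Then $\Sigma=h\sum_{n\le kN}\phi_{\omega_n}(y_n)$ is centred, and

$$\|\Sigma\|_4\le\frac{CL}N\Big\|\Big(\sum_ie(\phi_i)^2\Big)^{1/2}\Big\|_4.$$

*Proof.* (i) The first bound holds because each label occurs $k$ times. If $\mathcal P=-\mathcal P$, the word is a palindrome, so each $Q_i$ is exact on affine functions. Subtract $\phi(0)+y\phi'(0)$ and apply the first bound.

(ii) Let $\hat F$ be the empirical distribution function of all the $u_{ij}$, and let $\Delta=\sup_{y\in[0,1]}|\hat F(y)-y|$. For fixed $j$, the $u_{ij}$ are $N$ independent uniform variables. The Dvoretzky–Kiefer–Wolfowitz inequality for each $j$ and the triangle inequality give $\|\Delta\|_4\le CN^{-1/2}$.

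The $n$th smallest number $u$ satisfies $\hat F(u-)\le y_n\le\hat F(u)$, so $|u-y_n|\le\Delta$. Hence

$$\Big|Q_i\phi-\frac1k\sum_j\phi(u_{ij})\Big|\le\Delta\sup|\phi'|.$$

If $\mathcal P=-\mathcal P$, subtracting $y\phi'(0)$ from $\phi$ leaves the left side unchanged. It remains to apply (3) to the Taylor polynomial of $\phi$ at $1/2$.

(iii) The law of the word is unchanged by an independent uniform relabelling $\varpi$. Conditioning on the word before relabelling, we may write

$$\Sigma=\frac LN\sum_ia_{i,\varpi(i)},\qquad a_{ij}=Q_j\phi_i-\int_0^1\phi_i.$$

This is centred because $\sum_ia_{ij}=0$. Also $|a_{ij}|\le c_i:=e(\phi_i)$.

Number the indices so that $c_1\ge c_2\ge\cdots$, and reveal $\varpi(1),\varpi(2),\dots$ in turn. The conditional laws for two possible values of $\varpi(i)$ can be coupled by exchanging the values at $i$ and at one later index. This changes $\sum_ja_{j,\varpi(j)}$ by at most $4c_i$. So the $i$th increment of the Doob martingale is at most $4c_i$, and (4) applies. ∎

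### B.2 The linear response

Put $H_i=\nabla^2U_i(0)$, $H=\nabla^2U(0)$, and

$$A=\begin{pmatrix}0&I\\-H&-\gamma I\end{pmatrix},\qquad G(t)=e^{tA}\begin{pmatrix}0\\I\end{pmatrix}.$$

Let $K(t)$ be the upper block of $G(t)$. Diagonalizing $H$ shows that $|e^{tA}|\le Ce^{-ct}$. For the norm $(M|x|^2+|v|^2)^{1/2}$, the operator norm of $A$ is at most $\beta$. Therefore, with $C$ independent of $j$,

$$|G^{(j)}(t)|\le C\beta^je^{-ct},\qquad|K(t)|\le Ct.\tag{5}$$

Define

$$Y_t=(\eta_t,\dot\eta_t)=-\sqrt N\int_0^tG(t-s)\,g_{\omega(s)}\,\mu(ds).$$

Sweep $\ell\ge0$ occupies $[\ell L,(\ell+1)L]$. For the sweeps completed by time $t$, put $w_\ell=e^{-c(t-(\ell+1)L)}$. Then $\sum_\ell w_\ell^2\le C(1+1/L)$.

**Lemma 7.** For every $t$, $Y_t$ is centred, $\|\eta_t\|_4\lesssim\sigma L^2$ and $\|\dot\eta_t\|_4\lesssim\sigma L$. If $t\in L\mathbb N$, then

$$\|Y_t\|_4\le C\sigma\sqrt{L+L^2}\,\varepsilon_r+\delta_N,\qquad\text{where }\delta_N\lesssim\sigma L^2N^{-1/2}.$$

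*Proof.* Let $\phi(y)=G(t-\ell L-Ly)$, with the value $0$ if the argument is negative. Apply Lemma 6(iii) with $\phi_i=\sqrt N\phi\,g_i$. The contribution of sweep $\ell$ is centred and has $L^4$ norm at most $CL\sigma\|e(\phi)\|_4$. Different sweeps are independent.

For a completed sweep, (5) and Lemma 6(i) give $e(\phi)\lesssim L^2w_\ell$. By (4), the completed sweeps together contribute $\lesssim\sigma L^{5/2}$. For the unfinished sweep, $e(\phi)\le C$, and the upper block satisfies the same bound with $CL$ in place of $C$. This proves the bounds for general $t$.

If $t\in L\mathbb N$, there is no unfinished sweep. By Lemma 6(ii), $\|e(\phi)\|_4$ is at most $C\varepsilon_rw_\ell$ plus a term $\lesssim L^2N^{-1/2}w_\ell$. Apply (4) again. ∎

### B.3 The remainder

Let $Z=(X,V)$ be a stationary solution of (1), driven by the same $W$ as (2) and independent of the order. Let $E=(u,w)=(x,v)-Z-Y$. Write $\nabla U_\omega(x)-\nabla U_\omega(X+\eta)=\bar H_tu$, where $\bar H_t$ is an average of Hessians. Subtracting the equations gives

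$$du=w\,dt,\qquad dw=-\gamma w\,dt-\bar H_tu\,\mu(dt)-\rho(dt),\tag{6}$$

where

$$\rho(dt)=\big[\nabla U_\omega(X+\eta)-\sqrt Ng_\omega\big]\mu(dt)-\big[\nabla U(X)+H\eta\big]dt.$$

**Lemma 8.** Suppose that either $\Gamma=K$ and $t\ge0$, or $\Gamma=G$ and $t\in L\mathbb N$. Then

$$\Big\|\int_0^t\Gamma(t-s)\,\rho(ds)\Big\|_2\lesssim L^2\Lambda.$$

*Proof.* Integration by parts gives $m\,\mathbb E|X|^{p+2}\le(d+p)\,\mathbb E|X|^p$ for $p=0,2$. Hence $\|Z_s\|_4\le C\sqrt d$. On sweep $\ell$, let $Z_\ell^*=\sup|Z_s|$ and $O_\ell=\sup|V_s-V_{\ell L}|$. Equation (1) and Doob's inequality give

$$\|Z_\ell^*\|_4\lesssim\sqrt d,\qquad\|O_\ell\|_4\lesssim\sqrt{Ld}.$$

The Hessians of the $U_i$ are $M_1N^{-1/2}$-Lipschitz. Put $D_i=\nabla U_i-\nabla U-\sqrt Ng_i$. Then $\sum_iD_i=0$, $D_i(0)=0$ and $|\nabla D_i|\le M$. We split $\rho$ into four parts:

$$\begin{aligned}
\rho_1&=\nabla U(X)\,(\mu-ds),&\rho_2&=D_\omega(X)\,\mu,\\
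\rho_3&=(H_\omega\,\mu-H\,ds)\,\eta,&\rho_4&=\big[\nabla U_\omega(X+\eta)-\nabla U_\omega(X)-H_\omega\eta\big]\mu.
\end{aligned}$$

**The term $\rho_1$.** Let $\phi(s)=\Gamma(t-s)\nabla U(X_s)$ and $t'=h\lfloor t/h\rfloor$. The interval $(t',t]$ is nonempty only if $\Gamma=K$, and by (5) it contributes at most $Ch^2\sqrt d$. With $p(s)=\frac12\operatorname{dist}(s,h\mathbb Z)^2$, two integrations by parts give

$$\int_0^{t'}\phi\,(ds-\mu)=\int_0^{t'}p\,d\phi'.$$

By Itô's formula, $d\phi'=a_s\,ds+\sqrt{2\gamma}\,\Gamma\,\nabla^2U\,dW$, where

$$a_s=\Gamma''\nabla U-2\Gamma'\nabla^2U\,V+\Gamma\,\nabla^3U[V,V]-\Gamma\,\nabla^2U(\nabla U+\gamma V).$$

Here $\|a_s\|_2\le Ce^{-c(t-s)}(\sqrt d+d/\sqrt N)$. Using the Itô isometry for the martingale part, the contribution is at most $Ch^2(\sqrt d+d/\sqrt N)$. This suffices because $h\le L/N$.

**The term $\rho_2$.** Condition on $Z$ and apply Lemma 6(iii) to

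$$\phi_i(y)=\Gamma(t-s)D_i(X_s)1_{s\le t},\qquad s=\ell L+Ly.$$

The sweeps give independent centred contributions, each of conditional $L^2$ norm at most $CLN^{-1/2}\max_ie(\phi_i)$. On a completed sweep, $\phi_i'=L[-\Gamma'D_i(X)+\Gamma\,\nabla D_i(X)V]$. In the symmetric case, Lemma 6(i) therefore gives

$$e(\phi_i)\le CLw_\ell\big[LZ_\ell^*+LN^{-1/2}(Z_\ell^*)^2+O_\ell\big].$$

In the other cases we use $e(\phi_i)\le Cw_\ell Z_\ell^*$. Adding second moments, the completed sweeps contribute

$$\lesssim LN^{-1/2}\cdot L^{-1/2}\cdot L\big(\sqrt{Ld}+Ld/\sqrt N\big)\lesssim L^2\big(\sqrt{d/N}+d/N\big).$$

An unfinished sweep occurs only if $\Gamma=K$. There $e(\phi_i)\le CLZ_\ell^*$ by (5), so it contributes $\lesssim L^2\sqrt{d/N}$.

**The term $\rho_3$.** Let $J_s=\int_0^s(H_\omega\,\mu-H\,ds')$. It vanishes at the ends of sweeps. Apply Lemma 6(iii), in the Frobenius norm, to $\phi_i=(H_i-H)1_{[0,y]}$. Together with $|\mu([0,s])-s|\le h$, this gives $\|J_s\|_4\le CL\sqrt{d/N}$. Integration by parts turns the contribution of $\rho_3$ into

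$$\Gamma(0)J_t\eta_t+\int_0^t\big[\Gamma'(t-s)J_s\eta_s-\Gamma(t-s)J_s\dot\eta_s\big]ds.$$

The first term is zero, since either $\Gamma(0)=0$ or $J_t=0$. By Hölder's inequality and Lemma 7, the integral has $L^2$ norm $\lesssim L^2\sigma\sqrt{d/N}$.

**The term $\rho_4$.** The bracket is at most $M_1N^{-1/2}(|X|+|\eta|)|\eta|$. By Hölder's inequality and Lemma 7, the contribution is $\lesssim L^2\sigma(\sqrt d+\sigma)/\sqrt N$. ∎

### B.4 Proofs of the upper bounds

*Proof of Theorem 1.* Couple $Z_0$ optimally with $z_0$. Let

$$S_t=(\zeta_t,\dot\zeta_t)=-\int_0^tG(t-s)\,\rho(ds).$$

By (6), $E-S$ satisfies the equation of Lemma 4 with $\nu=H\zeta\,dt-\bar H\zeta\,\mu$. This forcing involves only the position $\zeta$, which Lemma 8 bounds at all times. Hence

$$\|E_t-S_t\|_2\le Ce^{-ct}\mathcal W_2(\bar\pi_0,\bar\pi)+C\sup_s\|\zeta_s\|_2,\qquad\sup_s\|\zeta_s\|_2\lesssim L^2\Lambda.$$

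For (a), $t=nh$ lies in $L\mathbb N$, so Lemma 8 also gives $\|S_t\|_2\lesssim L^2\Lambda$. Now $z_n=Z_t+Y_t+E_t$, where $Z_t\sim\bar\pi$, and $Y_t$ is centred and independent of $Z_t$. Apply Lemmas 5 and 7, together with the inequality $\min\{(a+b)^2,a+b\}\le4a^2+2b$ for $a,b\ge0$. This proves (a), with $C_L=CL^2$ in the symmetric case.

For the bound at every $n$ in (b), argue in the same way with the position components, using $\|\eta_t\|_4\le C\sigma L^2$. ∎

*Proof of the upper bound in Theorem 3.* Take $\gamma=2\sqrt m$. Then $\beta\le2\sqrt M$. All eigenvalues of $A$ have real part $-\sqrt m$, so $|e^{tA}|\le Ce^{-\sqrt m\,t/2}$.

Let $r=\lceil\log(1/\epsilon)\rceil$ and choose an $r$-design with $k=\lceil C_0r^2\rceil$ points. Set $L=r/(4\beta)$ and $h=L/(kN)$, which is admissible for large $N$. Run $\lceil32\sqrt\kappa\rceil$ sweeps. This takes $O(\sqrt\kappa\,r^2)$ epochs and reaches a time $T\ge4r/\sqrt m$. Consequently

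$$\varepsilon_r\le(e/8)^{r+1}\le\epsilon,\qquad|e^{TA}|\le C\epsilon^2.$$

In Section B.3, replace $Y_t$ by $Y_t+e^{tA}(z_0-Z_0)$. This process solves the same linear equation, so (6) still holds, and now $E_0=0$. The proof of Lemma 8 uses $Y$ only through fourth moments, which remain bounded uniformly in $N$. So the integrals in that lemma are $O(N^{-1/2})$.

The preceding proof, with the second part of Lemma 4, gives $\|E_T\|_2=O(N^{-1/2})$ for fixed $\epsilon$, uniformly in $f$ and $z_0$. Lemmas 5 and 7, applied to the original $Y_T$, then yield

$$\mathcal W_2(\bar\pi_n,\bar\pi)\le C\sqrt d\,\epsilon^2+C\sigma^2(L+L^2)\epsilon^2+O(N^{-1/2}).$$

Since $L=O(\log(1/\epsilon))$, this is at most $\epsilon$ when $\epsilon$ is small and $N$ is large. ∎

## C Lower bounds

### C.1 The Gaussian location model

Take $f_i(x)=\frac\lambda2|x|^2+g_ix_1$, with $\lambda\in[m,M]$ and scalars $g_i$ that sum to zero. Projecting onto the first coordinate, we may assume $d=1$. Let $g$ be a uniformly random permutation, independent of everything else, of a fixed vector with mean zero and mean square $\sigma^2$. Put $a=\gamma h/2$ and

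$$F=\begin{pmatrix}1&(1-e^{-a})/\gamma\\0&e^{-a}\end{pmatrix},\qquad B=\begin{pmatrix}1&0\\-\lambda h&1\end{pmatrix},\qquad\Phi=FBF.$$

Then $z_n=z_n^\circ+\Xi_n$, where $z_n^\circ$ is the chain for $g=0$ and

$$\Xi_n=-\sqrt N\,h\sum_{j=0}^{n-1}g_{\omega_{n-j}}\Phi^jFe_2,\qquad\xi_n:=e_1^{\top}\Xi_n.$$

The vector $\Xi_n$ is centred and independent of $z_n^\circ$. Thus $\|\Xi_n\|_2^2=\|z_n\|_2^2-\|z_n^\circ\|_2^2$.

Suppose that the Wasserstein error is at most $\epsilon\le1$ for every member of $\mathcal F_N$, including the one with $g=0$. Then both norms on the right lie within $\epsilon$ of $(1+1/\lambda)^{1/2}$, so $\|\Xi_n\|_2^2\le C(m)\epsilon$. The same argument applies to positions. For every $\lambda$ we obtain, with $c=c(m)$,

$$\sup_f\mathcal W_2(\bar\pi_n,\bar\pi)\ge\min\{1,c\|\Xi_n\|_2^2\},\qquad\sup_f\mathcal W_2(\pi_n,\pi)\ge\min\{1,c\|\xi_n\|_2^2\}.\tag{7}$$

For a complex sequence $\phi$, define the seminorm

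$$[\phi]_n=\sqrt N\,\Big\|\sum_{j=0}^{n-1}\phi_j\,g_{\omega_{n-j}}\Big\|_2.$$

The next lemma expresses that a short stretch of steps cannot visit most of the minibatches.

**Lemma 9.** Let $\mathcal J\subset\{0,\dots,n-1\}$ and $I=\{\omega_{n-j}:j\in\mathcal J\}$. For every order,

$$[\phi]_n\ge\sigma\,\mathbb E\Big|\sum_{j<n}\phi_j\Big(1_{\omega_{n-j}\in I}-\frac{|I|}N\Big)\Big|.\tag{8}$$

In particular, if $|\mathcal J|\le N/4$, then

$$[\phi]_n\ge\sigma\Big(\frac34\Big|\sum_{j\in\mathcal J}\phi_j\Big|-\sum_{j\notin\mathcal J}|\phi_j|\Big).\tag{9}$$

*Proof.* Condition on the order. Let $b_i=\sum_{j:\,\omega_{n-j}=i}\phi_j$, and let $\bar b$ be the mean of the $b_i$. Since $\mathbb Eg_i^2=\sigma^2$ and $\mathbb Eg_ig_l=-\sigma^2/(N-1)$ for $i\ne l$,

$$N\,\mathbb E\Big|\sum_ib_ig_i\Big|^2=\frac{N^2\sigma^2}{N-1}\sum_i|b_i-\bar b|^2\ge\sigma^2\Big|\sum_{i\in I}(b_i-\bar b)\Big|^2.$$

Averaging over the order gives (8). If $|\mathcal J|\le N/4$, the coefficients in (8) all equal $1-|I|/N\ge3/4$ on $\mathcal J$. Elsewhere they have modulus at most one. ∎

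*Proof of Theorem 2(a).* Let $q=\lfloor N/8\rfloor$, so that $\tau/16\le qh\le\tau/8$. Since $\Phi=I+hA+O(h^2)$, we have $\operatorname{tr}\Phi^q=2+O(\tau)$ and

$$k_j:=e_1^\top\Phi^jFe_2=(j+\tfrac12)h+O(\tau^2)\qquad(j<2q).$$

By the Cayley–Hamilton theorem, the kicks up to step $n$ cancel in the combination

$$\xi_{n+2q}-\operatorname{tr}(\Phi^q)\,\xi_{n+q}+\det(\Phi^q)\,\xi_n=-\sqrt N\,h\sum_{j<2q}\phi_j\,g_{\omega_{n+2q-j}},$$

where $\phi_j=k_j-\operatorname{tr}(\Phi^q)k_{j-q}1_{j\ge q}$. Summation gives $\sum_{j<2q}\phi_j=hq^2(1+O(\tau))$.

By (9), the combination has $L^2$ norm at least $c\sigma h^2q^2\ge c'\sigma\tau^2$. Its coefficients are bounded, so one of $\xi_n,\xi_{n+q},\xi_{n+2q}$ has norm at least $c''\sigma\tau^2$. Apply (7). ∎

### C.2 The spectrum of a UBU step

An order does not know $\lambda$, so it has to cancel a whole segment of exponentials.

**Lemma 10.** Let $h\le\min\{1/(2\gamma),1/(2\sqrt M)\}$. Put $(b,\iota)=(\sqrt Mh/4,\ \mathrm i)$ if $\gamma^2\le2M$, and $(b,\iota)=(Mh/(4\gamma),\ 1)$ otherwise. There is a segment

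$$\mathcal S=\{s_0+\iota bu:-\tfrac12\le u\le\tfrac12\}\subset\{s:\operatorname{Re}s>0,\ b\le|s|\le4b\}$$

with the following properties, in which $c>0$ depends only on $m$ and $M$.

(i) For each $s\in\mathcal S$ there is $\lambda\in[m,M]$ with $\|\Xi_n\|_2\ge c\,b\,[(e^{-sj})_j]_n$.

(ii) For $\lambda=m$, $|\Phi^ne_1|\ge c\exp(-5bn/\sqrt\kappa)$.

*Proof.* **Eigenvalues.** Let $\Psi(y)=\cosh\sqrt y$. The matrix $F^{-1}\Phi F=BF^2$ has determinant $e^{-2a}$ and trace

$$2e^{-a}\big[\Psi(a^2)-\lambda h^2\Psi'(a^2)\big].$$

On $[-\frac12,\frac1{16}]$, the function $\Psi'(y)=\sinh\sqrt y/(2\sqrt y)$ is positive and increasing, and it varies by a factor less than $1.2$. We have $a^2\le\frac1{16}$ and $\lambda h^2\le\frac14$. So the bracket equals $\Psi(a^2-\nu)$ for some $\nu=\nu(\lambda)\in[\lambda h^2,1.2\lambda h^2]$, which is continuous in $\lambda$.

The eigenvalues are therefore $e^{-s}$, where $s^2-2as+\nu=0$. Since $\kappa\ge5$, the range of $\nu$ contains $[Mh^2/4,Mh^2]$. We always take a root of least modulus. It satisfies $\operatorname{Re}s>0$ and $|s|\le\sqrt\nu<1$, and hence $|s|/2\le|1-e^{-s}|\le|s|$.

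**The segment.** Suppose $\gamma^2\le2M$, that is, $a^2\le Mh^2/2$. As $\nu$ runs over $[Mh^2/2,Mh^2]$, the root $s=a+\mathrm i\sqrt{\nu-a^2}$ covers a vertical segment of length at least $(1-2^{-1/2})\sqrt Mh\ge b$. On it, $|s|=\sqrt\nu\in[b,4b]$. For $\lambda=m$ we have $|s|\le\sqrt{1.2m}\,h\le5b/\sqrt\kappa$.

Suppose instead that $\gamma^2>2M$. For $\nu\le Mh^2/2$, the root $s=a-\sqrt{a^2-\nu}$ is real, lies in $[\nu/(2a),\nu/a]$, and satisfies $ds/d\nu\ge1/(2a)$. As $\nu$ runs over $[Mh^2/4,Mh^2/2]$, it covers an interval in $[b,4b]$ of length at least $Mh^2/(8a)=b$. For $\lambda=m$ we have $s\le9.6\,b/\kappa\le5b/\sqrt\kappa$.

**Eigenvectors.** The first column of $BF^2$ is $(1,-\lambda h)^\top$. So the left eigenvector for $e^{-s}$ is $l=(l_1,1)$, with $l_1=\lambda h/(1-e^{-s})$. It follows that

$$lF^{-1}\Xi_n=-\sqrt N\,h\sum_{j<n}e^{-sj}g_{\omega_{n-j}},\qquad lF^{-1}\Phi^ne_1=l_1e^{-sn}.$$

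Also $|F^{-1}|\le C(M)$. On $\mathcal S$ we have $|l|\le1+2Mh/b\le C(M)h/b$, because $b\le\sqrt Mh/4$. This gives (i). For $\lambda=m$ we have $|l_1|\ge\sqrt{m/1.2}$, so $|l|\le C(m)|l_1|$. This gives (ii). ∎

### C.3 The order barrier for sweeps

*Proof of Theorem 2(b).* Let $p=\lfloor\sqrt{4k+1}\rfloor-1$. Then $(p+2)^2>4k+1$. Squares are $0$ or $1$ modulo $4$, so $D:=\lfloor(p+2)^2/4\rfloor\ge k+1$.

**A polynomial that no sweep can balance.** Write $p=2l+\varsigma$ with $\varsigma\in\{0,1\}$. The orthonormal Jacobi polynomials $q_j$ for the weight $(1-y)^\varsigma$ on $[0,1]$ satisfy $q_j(0)^2=2j+1+\varsigma$. Hence $\sum_{j\le l}q_j(0)^2=D$. The polynomial

$$\psi(y)=D^{-2}(1-y)^\varsigma\Big(\sum_{j\le l}q_j(0)q_j(y)\Big)^2$$

has degree $p$ and is nonnegative on $[0,1]$. It satisfies $\psi(0)=1$ and $k\int_0^1\psi=k/D<1$.

Choose $\delta,\theta\in(0,1)$ with $k/D\le1-3\delta$ and $\psi\ge1-\delta$ on $[0,\theta]$. Let $\phi_j=\psi(j/(kN))$ and $\mathcal J=\{j:0\le j\le\theta kN\}$. For large $N$ we have $N^{-1}\sum_{j<kN}\phi_j\le1-2\delta$. Since $\phi_j\ge0$ and $|I|\le|\mathcal J|$, the sum in (8), with $n=kN$, is at least

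$$(1-\delta)|\mathcal J|-(1-2\delta)|\mathcal J|\ge\delta\theta kN.\tag{10}$$

**Passing to exponentials.** For fixed $\gamma$, the number $b$ is a constant multiple of $h$. Put $\vartheta=\iota b/(2p)$ and

$$\tilde\phi_j=e^{-s_0j}\,\psi\Big(\frac{1-e^{-\vartheta j}}{\vartheta kN}\Big).$$

For $j<kN$ we have $|\tilde\phi_j-\phi_j|\le C\tau$. So (8) and (10) give $[\tilde\phi]_{kN}\ge c\sigma N$ for small $\tau$.

On the other hand, $\tilde\phi$ is a linear combination of the sequences $e^{-sj}$ with $s\in\{s_0,s_0+\vartheta,\dots,s_0+p\vartheta\}\subset\mathcal S$. Its coefficients are at most $C\tau^{-p}$ in modulus. By the triangle inequality and Lemma 10(i), there is a $\lambda$ with

$$\|\Xi_{kN}\|_2\ge c\,b\,\sigma N\tau^p\ge c'\sigma\tau^{p+1}.$$

**Summing over sweeps.** Fix this $\lambda$ and let $L=k\tau$. Given $g$, the responses to different sweeps are i.i.d. They are centred, because each label $\omega_j$ is uniform. Since $nh\ge1$,

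$$\|\xi_n\|_2^2\ge L^{-1}\,\mathbb E\big[\Xi_{kN}^\top\,\mathcal O\,\Xi_{kN}\big],\qquad\mathcal O=L\sum_{0\le\ell<1/L}(\Phi^{\ell kN})^\top e_1e_1^\top\Phi^{\ell kN}.$$

As $\tau\to0$, the matrix $\mathcal O$ converges to $\int_0^1e^{tA^\top}e_1e_1^\top e^{tA}\,dt$, uniformly in $N$ and $\lambda$. The limit is positive definite, because a solution of $\ddot x+\gamma\dot x+\lambda x=0$ that vanishes on $[0,1]$ has zero initial data. By compactness this holds uniformly in $\lambda$. Thus $\|\xi_n\|_2^2\ge c\sigma^2\tau^{2p+1}$, and (7) completes the proof. ∎

### C.4 The lower bound on epochs

We need a mixture of the available exponentials that is concentrated on the last quarter of an epoch.

**Lemma 11.** There is an absolute constant $C_1$ with the following property. For $\iota\in\{1,\mathrm i\}$ and each integer $R\ge1$, there is a complex measure $\varrho$ on $[-4R,4R]$, of total variation at most $C_1^R$, such that $\psi(t)=\int e^{-\iota ut}\varrho(du)$ satisfies

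$$0\le\psi(t)\le\frac3{(R^2t)^2}\quad(t>0),\qquad\psi(t)\ge\frac1{14}\quad\Big(0\le t\le\frac1{8R^2}\Big).$$

*Proof.* If $\iota=1$, let $\chi(t)=e^{-t}$. If $\iota=\mathrm i$, let

$$\chi(t)=\frac{\cos^2t}{(1+2t/\pi)^2}=\frac{\pi^2}{16}\int_{-2}^2(2-|u|)\,e^{-\mathrm iu(t+\pi/2)}\,du.$$

In both cases $\chi$ is a mixture of the functions $e^{-\iota ut}$, $|u|\le2$, with total variation at most $3$. For $t>0$,

$$0\le\chi<1,\qquad1-\chi\le3t,\qquad\frac{\chi}{(1-\chi)^2}\le\frac3{t^2}.$$

For the last bound, the ratio equals $1/(4\sinh^2(t/2))$ in the first case. In the second case, $\chi\le(1+2t/\pi)^{-2}$ bounds it by $\pi^2/(4t^2)$.

Let $P_R$ be the Jackson polynomial of degree $2R-2$, defined by

$$P_R(\sin^2\theta)=\Big(\frac{\sin R\theta}{R\sin\theta}\Big)^4.$$

On $[0,1]$ it satisfies $0\le P_R(y)\le\min\{1,(R^2y)^{-2}\}$. For $y\le R^{-2}$ it is at least $(2/\pi)^4\ge1/7$. Hence $\psi=\chi\cdot P_R(1-\chi)$ satisfies both inequalities.

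As a polynomial in $\chi$, the function $\psi$ has degree less than $2R$ and is bounded by one on $[0,1]$. By the Bernstein–Walsh inequality, this polynomial is at most $6^{2R}$ on the unit circle, which also bounds each coefficient. Expanding the powers of $\chi$ gives $\varrho$. ∎

*Proof of the lower bound in Theorem 3.* Suppose that $\gamma$, $h$, $n$ and some order achieve accuracy $\epsilon$. In this proof, $c$ depends only on $m$ and $M$.

**The run must be long.** Take $g=0$, $\lambda=m$ and $z_0=e_1$. Comparing means gives $|\Phi^ne_1|\le\epsilon$. By Lemma 10(ii), for small $\epsilon$,

$$n\ge\frac{\sqrt\kappa\,\log(1/\epsilon)}{10\,b}>\frac1b.\tag{11}$$

**An epoch must be short.** Let

$$\alpha=5\cdot10^4,\qquad R=\Big\lceil8\alpha\Big(1+\frac1{bN}\Big)\Big\rceil,\qquad w=\frac1{bR}.$$

With $\psi$ from Lemma 11, put

$$\phi_j=e^{-s_0j}\,\psi\Big(\frac{bj}{8R}\Big),\qquad\mathcal J=\{j:0\le j<n,\ j\le\alpha w\}.$$

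Then $\phi$ is a mixture of the sequences $e^{-sj}$, $s\in\mathcal S$, with total variation at most $C_1^R$. The choice of $R$ gives $|\mathcal J|\le N/8+1\le N/4$.

For $j\in\mathcal J$ we have $|s_0j|\le4\alpha/R\le1/2$, so $\operatorname{Re}e^{-s_0j}\ge1/2$. By (11), $\mathcal J$ contains every integer in $[0,w]$, and at these integers the factor $\psi$ is at least $1/14$. For all $j\ge1$ we have $|\phi_j|\le192w^2/j^2$. Therefore

$$\operatorname{Re}\sum_{j\in\mathcal J}\phi_j\ge\frac w{28},\qquad\sum_{j>\alpha w}|\phi_j|\le\frac{384\,w}\alpha\le\frac w{112}.$$

By (9), $[\phi]_n\ge\sigma w/56$. Minkowski's inequality and Lemma 10(i) now give a $\lambda$ with $\|\Xi_n\|_2\ge c\sigma C_1^{-R}/R$. By (7),

$$\epsilon\ge c\,\sigma^2(2C_1)^{-2R}.$$

For small $\epsilon$, this forces $R\ge c_1\log(1/\epsilon)$ with an absolute constant $c_1>0$. By the definition of $R$, after decreasing $\epsilon_0$ once more,

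$$\frac1{bN}\ge\frac{c_1}{16\alpha}\log(1/\epsilon).$$

Combining this with (11) gives

$$\frac nN\ge\frac{c_1}{160\,\alpha}\,\sqrt\kappa\,\log^2(1/\epsilon).\qquad∎$$
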